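# Every Finite Set of Positive Rationals Is the Set of Phase Transition Points of a Multinomial Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-component multinomial mixture is fitted to a single multinomial distribution, its real log canonical threshold has one phase transition in the Dirichlet hyperparameter. We show that this picture does not extend to general true distributions, even with only one redundant component. The critical points always form a finite set of positive rationals, and every nonempty set of this kind occurs. The true distributions we construct are identifiable, their components have positive cell probabilities, and we determine their thresholds and multiplicities for every number of redundant components. Four trials suffice to produce any such set up to translation, whereas three do not. Between the critical points, the redundant components gather at points where the true distribution has no component.

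***Keywords***: multinomial mixtures, real log canonical thresholds, free energy, phase transitions, truncated moments

## 1 Introduction

A mixture with more components than the true distribution is a singular statistical model. Its Bayesian free energy satisfies

$$\mathbb E[F_n]=nS+\lambda\log n-(m-1)\log\log n+O(1),\tag{1.1}$$

where $S$ is the true entropy, $\lambda$ is the real log canonical threshold (RLCT), and $m$ is its multiplicity [11]. These constants are also the input to the singular BIC [5].

T. Watanabe and S. Watanabe [12] computed them for a two-component multinomial mixture and a one-component true distribution. As a function of the Dirichlet hyperparameter $\alpha$, the RLCT has two linear pieces, which meet at half the dimension of a component. They left general numbers of components as a problem. Related results [7, 8, 9, 14] suggest that the general answer should again have two phases, one in which redundant components are emptied and one in which they merge with true components.

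We prove that there can be any number of phases, separated at any prescribed positive rationals. In particular, no formula with a bounded number of linear pieces covers all true distributions. Our examples have many true components in special position, and we make no claim about generic true distributions.

Sections 2 and 3 fix the setting, and Section 4 reviews earlier work. The results are stated in Section 5 and proved in Section 6. Section 7 describes the posterior in the new phases, and Section 8 concludes.

## 2 Bayes Estimation

Let $X_1,\dots,X_n$ be independent observations from a **true distribution** $q$, positive on a finite set $D$. For a model $p(x|w)$, $w\in W$, and a prior $\varphi$, the **free energy** and the **mean error function** are

$$F_n=-\log\int_W\prod_{i=1}^np(X_i|w)\,\varphi(w)\,dw,\qquad K(w)=\sum_{x\in D}q(x)\log\frac{q(x)}{p(x|w)}.$$

The **generalization error** $G_n$ is the Kullback–Leibler divergence from $q$ to the predictive distribution. Since $\mathbb E[F_n]-nS=\sum_{j<n}\mathbb E[G_j]$, formula (1.1) also describes the cumulative generalization error.

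The **RLCT** $\lambda$ is minus the largest pole of $\int K(w)^z\varphi(w)\,dw$, and the **multiplicity** $m$ is the order of that pole. As in [12], the integral is restricted to a neighborhood of $\{K=0\}$ on which all $p(x|w)$ are bounded below.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Implied constants may depend on the true distribution, the model and the prior.

## 3 Multinomial Mixtures

### 3.1 The model and the prior

Let $L\ge2$ be the number of categories and $M\ge2$ the number of trials. Let $D=\{x\in\mathbb Z_{\ge0}^L:\sum x_l=M\}$, and let $B$ be the simplex of probability vectors in $\mathbb R^L$. The model with $H$ components is

$$p(x|w)=\sum_{h=1}^Ha_h\,\mathrm{Mul}(x|b_h),\qquad \mathrm{Mul}(x|b)=M!\prod_{l=1}^L\frac{b_l^{x_l}}{x_l!},$$

where $a_h\ge0$, $\sum a_h=1$ and $b_h\in B$. The prior is

$$\varphi(w)\propto\prod_{h=1}^Ha_h^{\alpha-1}\varphi_1(b_h),$$

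where $\alpha>0$ and $\varphi_1$ is positive and analytic on $B$, for example uniform.

Throughout, $q$ is a mixture of $H^*\le H$ components in the interior of $B$. We write $\lambda_H(\alpha)$ for the RLCT. Following [12], a **critical point** is a value of $\alpha$ at which $\lambda_H$ is not differentiable.

### 3.2 Mixing distributions and polynomials

Put $d=L-1$. We may identify $B$ affinely with any $d$-dimensional simplex in $\mathbb R^d$. The functions $\mathrm{Mul}(x|\cdot)$ form a basis of the space $\mathcal P_M$ of polynomials of degree at most $M$.

Let $\mu_w=\sum a_h\delta_{b_h}$, let $\mu^*$ be the true mixing distribution, and write $\mu(R)=\int R\,d\mu$. The Euclidean distance between $p(\cdot|w)$ and $q$ is then

$$\Delta(w)=\|\mu_w-\mu^*\|$$

for a norm on the dual of $\mathcal P_M$. We call $q$ **identifiable** if no other probability measure on $B$ agrees with $\mu^*$ on $\mathcal P_M$.

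## 4 Previous Studies

The closest result is the following.

**Theorem 4.1** ([12]). *If $H^*=1$ and $H=2$, then*

$$\lambda=\frac{L-1}2+\frac12\min\Big(\alpha,\frac{L-1}2\Big).$$

*The multiplicity is $2$ at $\alpha=(L-1)/2$ and $1$ elsewhere.*

The case $L=3$, $\alpha=1$ is due to Matsuda (see [12]), and the case $L=2$ appears in [13]. Yamazaki and Kaji [14] found one critical point for Bernoulli mixtures with one redundant component. For general $H$ and $H^*$, Sato and Watanabe [9] computed the RLCT of Poisson mixtures under a positive prior. Kurumadani [7] gave an upper bound for binomial mixtures with $M\ge2H^*$.

Rousseau and Mengersen [8] assume a second-order linear independence condition called strong identifiability. They show that redundant components of dimension $d$ are emptied for $\alpha<d/2$ and are not emptied for $\alpha>d/2$. Our examples show that identifiability alone does not give this threshold.

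Our constructions draw on the truncated moment problem. Di Dio and Schmüdgen [4] gave a moment functional for which the nonnegative polynomials of mean zero share a zero that is not an atom of any representing measure. Such functionals correspond to non-exposed faces of the moment cone [3, 4]. We create zeros of this kind and control how much mass an approximate representing measure can put near them.

The tool is a family of Cayley–Bacharach relations [6]. Their use for nonnegative polynomials goes back to Hilbert and was developed by Blekherman [2]. We need only the following elementary relation, familiar from Alon and Füredi [1].

**Lemma 4.2.** *If $h$ is a polynomial of degree less than $g_1+\dots+g_r$, then $h(0)$ is a fixed linear combination of the values of $h$ at the other points of the grid $\prod_i\{0,\dots,g_i\}$.*

Indeed, the mixed finite difference of order $(g_1,\dots,g_r)$ annihilates $h$.

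## 5 Main Theorem

Let $A=\{\alpha_1<\dots<\alpha_k\}$ be a nonempty set of positive rationals. Put $\alpha_0=0$, $\alpha_{k+1}=\infty$, and

$$\theta_i=2^{-i}\quad(0\le i<k),\qquad\theta_k=0.$$

Let $\sigma_A$ be the continuous function with $\sigma_A(0)=0$ and slope $\theta_i$ on $(\alpha_i,\alpha_{i+1})$. We say that $q$ **realizes** $A$ if it is identifiable and there is a constant $\lambda_0$ such that

$$\lambda_H(\alpha)=\lambda_0+\frac{H-H^*}2\,\sigma_A(\alpha)\qquad\text{for all }H\ge H^*,\ \alpha>0.\tag{5.1}$$

The set of critical points is then exactly $A$ for every $H>H^*$.

**Theorem 5.1 (Main Theorem).**

1. *For every true distribution and every $H\ge H^*$, the critical points form a finite set of positive rationals.*
2. *Every $A$ is realized for some $L$ and all sufficiently large $M$. The multiplicity is $H-H^*+1$ at $\alpha_1$ and $1$ elsewhere.*
3. *For every $A$, some positive rational multiple of $A$ is realized with $L=10$.*
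4. *For every $M\ge4$ and every $A$ with $k\ge2$, some rational translate of $A$ is realized with $M$ trials. The multiplicity is $H-H^*+1$ at the first two critical points and $1$ elsewhere.*

For example, $A=\{1,2,3\}$ gives a model with one redundant component and

$$\lambda=\lambda_0+\min\Big(\frac\alpha2,\ \frac{\alpha+1}4,\ \frac{\alpha+4}8,\ \frac78\Big).$$

The next theorem shows that neither the bound $M\ge4$ nor the translation can be removed from part 4.

**Theorem 5.2.**

1. *Let $M\le3$, and let the affine hull of the true components have codimension $e$ in $B$. Then $\lambda_H(\alpha)=\frac H2\min(\alpha,\frac e2)+O(1)$ as $H\to\infty$. Hence only sets with one element can be realized.*
2. *If $q$ is identifiable, then $\lambda_H(\alpha)\ge\frac{H-1}2\min(\alpha,\frac1M)$. Hence every set realized with $M$ trials has $\alpha_1\ge1/M$.*

## 6 Proof of the Main Theorem

The idea is to offer a redundant component several locations $c_i$ with different costs. Mass placed at $c_i$ can be hidden by displacing one true component $c_i'$, and this displacement is limited to $\varepsilon^{\theta_i}$ when $\Delta\le\varepsilon$. A large set $Z$ of further true components compensates for all other changes in the moments.

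### 6.1 RLCTs and prior volumes

Let $V(\varepsilon)$ be the prior probability of $\{\Delta\le\varepsilon\}$. The following is standard [11]. We recall the proof to display the dependence on $\alpha$.

**Lemma 6.1.** *The function $\lambda_H$ is a minimum of finitely many affine functions with rational coefficients. Moreover, $V(\varepsilon)\asymp\varepsilon^{2\lambda}\log^{m-1}(1/\varepsilon)$ as $\varepsilon\to0$, and (1.1) holds.*

*Proof.* Near its zeros, $K\asymp\Delta^2$. Apply resolution of singularities simultaneously to the polynomials $\Delta^2$, $a_h$ and $b_{hl}$. This covers $W$ by finitely many coordinate cubes on which

$$\Delta^2\asymp\prod_ju_j^{\kappa_j},\qquad\varphi(w)\,dw\asymp\prod_ju_j^{h_j+(\alpha-1)h_j'}\,du,$$

with integers $\kappa_j,h_j,h'_j$ independent of $\alpha$. Thus $\lambda$ is the least of the ratios $(h_j+1+(\alpha-1)h_j')/\kappa_j$ with $\kappa_j>0$, and $m$ is the largest number of times it is attained in one cube. Integrating over $\{\Delta\le\varepsilon\}$ gives the formula for $V$.

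Let $\hat q$ be the empirical distribution and $\Xi_n=n|\hat q-q|^2$, so that $\mathbb E[\Xi_n]\le1$. The log likelihood ratio is

$$\mathcal L_n(w)=n\,\mathrm{KL}(\hat q\|q)-n\,\mathrm{KL}(\hat q\|p(\cdot|w)).$$

For large $n$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathcal L_n\le C\Xi_n-n\Delta^2/4\ \text{ on }W,\qquad\mathcal L_n\ge-C(1+\Xi_n)\ \text{ on }\{\Delta\le n^{-1/2}\}.\tag{6.1}$$

The formula for $V$ implies $\int e^{-n\Delta^2/4}\varphi\,dw\lesssim V(n^{-1/2})$. Therefore

$$F_n+\sum_i\log q(X_i)=-\log V(n^{-1/2})+O(1+\Xi_n),$$

and taking expectations gives (1.1). ∎

### 6.2 Reduction to one redundant component

Let $\mathcal K=\{2,\dots,k-1\}$, which may be empty. Consider the following data:

- a nonempty finite set $Z$ and further distinct points $c_k$ and $c_i,c_i'$ $(i\in\mathcal K)$, all interior to $B$;
- disjoint small balls $N_c$ about all these points;
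- a polynomial $P\in\mathcal P_M$ with $P\ge0$, and a bounded measurable function $Q\ge0$ on $B$.

Put $T=\{c_k\}\cup\{c_i':i\in\mathcal K\}$ and $\Phi=\sqrt P+Q$. Define

$$I=\{R\in\mathcal P_M:R|_Z=0\},\qquad I'=\{R\in I:\nabla R|_Z=0\}.$$

We call the data **admissible** if the following conditions hold on $B$.

**(C1)** The zero set of $\Phi$ is $Z\cup T\cup\{c_i:i\in\mathcal K\}$. For $z\in Z$, we have $P\asymp|b-z|^2$ on $N_z$. For $c\in T$, there are smooth coordinates $(t,y)$ on $N_c$, centered at $c$ and with $y$ possibly absent, in which $\Phi\asymp|t|^{\omega(c)}+|y|$. Here $\omega(c)$ is a positive integer, and $\omega(c_i')=2^{i-1}$.

**(C2)** Every function on $Z$ is the restriction of an element of $\mathcal P_M$.

**(C3)** Every $R\in I'$ is $O(P)$.

**(C4)** Some $R\in I$ equals $Q+O(\sqrt P)$. Modulo functions that are $O(\Phi)$, the space $I$ coincides with the span of

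$$\chi_{c_k}=1_{N_{c_k}},\qquad\chi_{c_i'}=1_{N_{c_i}}+1_{N_{c_i'}},\qquad\psi_i=1_{N_{c_i}}+t_11_{N_{c_i'}}\quad(i\in\mathcal K).$$

Let $\Omega(\varepsilon)$ be the set of $(a,b)\in[0,1]\times B$ such that

$$aP(b)\le\varepsilon,\qquad aQ(b)\le\sqrt\varepsilon,\qquad a1_{N_{c_i}}(b)\le\varepsilon^{\theta_i}\quad(i\in\mathcal K),$$

and put $U(\varepsilon)=\int_{\Omega(\varepsilon)}a^{\alpha-1}\,da\,db$.

**Lemma 6.2.** *For admissible data, let $\mu^*$ be uniform on $Z\cup T$. Then $q$ is identifiable. There is a constant $\kappa$, independent of $H$ and $\alpha$, such that for some $C$ and all small $\varepsilon$,*

$$\varepsilon^\kappa U(\varepsilon/C)^{H-H^*}\lesssim V(\varepsilon)\lesssim\varepsilon^\kappa U(C\varepsilon)^{H-H^*}.$$

*Proof.* **Step 1: necessary conditions.** Let $\mu$ be a probability measure with $\|\mu-\mu^*\|\le\varepsilon\le1$. Since $\mu^*(P)=0$, we have $\mu(P)\lesssim\varepsilon$, and hence $\mu(\sqrt P)\lesssim\sqrt\varepsilon$. The two parts of (C4) now give

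$$\mu(\Phi)\lesssim\sqrt\varepsilon,\qquad|\mu(\chi_c)-1/H^*|\lesssim\sqrt\varepsilon,\qquad|\mu(\psi_i)|\lesssim\sqrt\varepsilon.\tag{6.2}$$

By (C1) and Hölder's inequality,

$$\int_{N_{c_i'}}|t|\,d\mu\lesssim\varepsilon^{1/(2\omega(c_i'))}=\varepsilon^{\theta_i}.$$

The last bound in (6.2) therefore yields $\mu(N_{c_i})\lesssim\varepsilon^{\theta_i}$. In particular, if $\Delta(w)\le\varepsilon$, then every component $(a_h,b_h)$ lies in $\Omega(C\varepsilon)$.

For $\varepsilon=0$, these estimates show that $\mu$ is supported on $Z\cup T$ and agrees with $\mu^*$ on $T$. By (C2), it agrees on $Z$ too. This proves identifiability.

By compactness, $\mu\to\mu^*$ weakly as $\varepsilon\to0$. So when $\Delta(w)$ is small, each ball $N_c$ with $c\in Z\cup T$ contains a component of weight at least $1/(2HH^*)$. Choose one and call it the *anchor* of $c$. Call the remaining $H-H^*$ components *redundant*.

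There are finitely many choices of labels, so we may fix them. The prior density is then comparable to the product of $a_h^{\alpha-1}$ over the redundant components.

**Step 2: the upper bound.** Fix the redundant components. By (6.2), the anchor of $c\in T$ satisfies

$$|t|\lesssim\varepsilon^{1/(2\omega(c))},\qquad|y|\lesssim\sqrt\varepsilon,$$

and its weight lies in an interval of length $O(\sqrt\varepsilon)$. If $c=c_i'$ and the weight is given, then $t_1$ also lies in an interval of length $O(\sqrt\varepsilon)$. Multiplying these lengths bounds the volume available to the anchors of $T$ by $O(\varepsilon^{\kappa_1})$, with $\kappa_1$ independent of $H$ and $\alpha$.

Fix these anchors too, and let $\nu$ be the measure formed by all components fixed so far. The anchor $(a_z,b_z)$ of $z\in Z$ has $|b_z-z|\lesssim\sqrt\varepsilon$. Use the variables $v_z=a_z(b_z-z)$, for which the Jacobian is bounded above and below. Define a functional, linear in $(a,v)$, by

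$$\Lambda(a,v)(R)=\sum_{z\in Z}\big(a_zR(z)+v_z\cdot\nabla R(z)\big).$$

Taylor's formula gives $\sum a_z\delta_{b_z}=\Lambda(a,v)+O(\varepsilon)$ on $\mathcal P_M$. Any two possible values of $(a,v)$ therefore differ by an element of a fixed multiple of

$$E_\varepsilon=\Big\{(a,v):\ \sum a_z=0,\ \ \|\Lambda(a,v)\|\le\varepsilon,\ \ |v|\le\sqrt\varepsilon\Big\}.$$

By (C2), $|a|\lesssim\|\Lambda(a,v)\|+|v|$. Within the hyperplane $\sum a_z=0$, the set $E_\varepsilon$ is thus comparable to a box with sides $\sqrt\varepsilon$ along $\ker\Lambda$ and sides $\varepsilon$ along a complement. Its volume is $\asymp\varepsilon^{\kappa_2}$, where $\kappa_2$ depends only on $Z$ and $M$. Fubini's theorem gives the upper bound with $\kappa=\kappa_1+\kappa_2$.

**Step 3: the lower bound.** Choose the redundant components arbitrarily in $\Omega(\varepsilon)\cap\{a\le a_0\}$, where $a_0$ is a small constant. Scaling $a$ shows that this set has mass at least $a_0^\alpha U(\varepsilon)$. Each such component has $a\Phi(b)\le2\sqrt\varepsilon$ and, as in Step 1, $a|\psi_i(b)|\lesssim\varepsilon^{\theta_i}$.

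Next choose the weights of the anchors of $T$ so that $|\nu(\chi_c)-1/H^*|\le\sqrt\varepsilon$. For the anchor of $c_i'$, choose $t_1$ so that $|\nu(\psi_i)|\le\sqrt\varepsilon$. This automatically gives $|t_1|\lesssim\varepsilon^{\theta_i}$. Choose all remaining coordinates in the boxes of Step 2. These choices have volume $\gtrsim\varepsilon^{\kappa_1}$, and they give $\nu(P)\lesssim\varepsilon$ and $\nu(\Phi)\lesssim\sqrt\varepsilon$.

Put $\xi=\mu^*-\nu$. By (C3) and (C4), its restrictions to $I'$ and $I$ have norms $O(\varepsilon)$ and $O(\sqrt\varepsilon)$, respectively. After a change of size $O(\varepsilon)$, it vanishes on $I'$. The map $R\mapsto\nabla R|_Z$ is injective on $I/I'$, so the changed functional agrees on $I$ with $\Lambda(0,v^\circ)$ for some $|v^\circ|\lesssim\sqrt\varepsilon$. The remainder vanishes on $I$, so it is a combination of evaluations on $Z$. Hence

$$\xi=\Lambda(a^\circ,v^\circ)+O(\varepsilon).$$

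Testing against the interpolating polynomials of (C2) gives $a_z^\circ=1/H^*+O(a_0)+o(1)$, which is bounded below. Testing against $1$ shows that a change of size $O(\varepsilon)$ makes $\sum a_z^\circ=1-\nu(1)$.

Every point of $(a^\circ,v^\circ)+E_\varepsilon$ now defines valid anchors for $Z$ with $\Delta\lesssim\varepsilon$. Thus $V(C\varepsilon)\gtrsim\varepsilon^\kappa U(\varepsilon)^{H-H^*}$. ∎

### 6.3 The construction with many trials

**Lemma 6.3.** *Let $d\ge9$, and let $X=\{c_1,\dots,c_k\}\cup\{c_i':i\in\mathcal K\}$ be in general position in $\mathbb R^d$. Fix integers $\omega(c)\ge2$ for $c\in X$, with $\omega(c_i')=2^{i-1}$. For all large $M$, there are admissible data such that:*

- *the zero set of $P$ is $Z\cup X$;*
- *$P\asymp|b-c|^{2\omega(c)}$ near each $c\in X$;*
- *$Q$ is the indicator of a small ball about $c_1$ if $k\ge2$, and $Q=0$ if $k=1$.*

*Proof.* **Step 1: blocks.** At each point of $T$, take affine coordinates $t$ centered there. At $c_i'$, require $t_1(c_i)=1$.

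A *block* is a line with an affine coordinate $\tau$ and nodes $\tau_0\le\dots\le\tau_r$. The nodes are points of $X$, possibly repeated. The *test* of the block is the divided difference at these nodes. We use three families of blocks, each marked *tight* or *loose*.

(a) For $c\in X$ and $1\le r<\omega(c)$, take tight blocks with the node $c$ repeated $r+1$ times. Choose their directions so that the tests form a basis of the derivatives of order $r$ at $c$. As an exception, for $c=c_i'$ and $r=1$, take only $d-1$ directions, spanning $\{t_1=0\}$.

(b) For $i\in\mathcal K$, take the tight block with nodes $c_i,c_i',c_i'$ at $\tau=0,1,1$. Its test is $R(c_i)-R(c_i')+\partial_\tau R(c_i')$.

(c) For $c\in X$, take finitely many loose blocks with the node $c$ repeated $\omega(c)$ times. Use enough directions that no nonzero form of degree less than $2\omega(c)$ vanishes on all of them.

The tight tests are linearly independent. Indeed, those in (a) are independent, and the value $R(c_i)$ occurs only in the corresponding test (b).

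For generic directions, the lines are distinct and their projective closures meet only at common nodes. Enlarge the line of block $j$ to a generic four-dimensional affine subspace $Y_j$. Since $5+5\le d+1$, the projective closures of the $Y_j$ still meet only at common nodes, and $Y_j\cap X$ is the set of nodes of block $j$. None of these choices depends on $M$.

Use affine coordinates $(\tau,u_1,u_2,u_3)$ on $Y_j$ in which the line is $u=0$. Choose positive integers $g_1,g_2,g_3$, as equal as possible, with

$$g_1+g_2+g_3=\begin{cases}M-r+1&\text{for a tight block},\\M-r&\text{for a loose block}.\end{cases}$$

Put $\tau_s(u)=\tau_s+s(u_1+u_2+u_3)$, and define

$$Z_j=\Big\{(\tau_s(u),u):\ 0\le s\le r,\ \ u\in\prod_i\{0,\dots,g_i\},\ \ u\ne0\Big\}.$$

The listed points are distinct, and the sets $Z_j$ are disjoint. Let $Z=\bigcup Z_j$, and let $B$ be a simplex containing $Z\cup X$ in its interior.

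On $Y_j$, consider the polynomials

$$f_0=\prod_{s=0}^r(\tau-\tau_s(u)),\qquad f_i=\prod_{s=0}^{g_i}(u_i-s)\quad(i=1,2,3).$$

They have degree at most $M/3+O(1)$. Their common zeros are $Z_j$ and the nodes, and their Jacobian is nonsingular on $Z_j$.

**Step 2: interpolation on one block.** Prescribe values on $Z_j$, together with Hermite data along the line at the nodes, counted with multiplicity. Interpolate first in $\tau$ and then over the grid. This shows that the monomials $\tau^su^\gamma$ with $s\le r$ and $\gamma_i\le g_i$ interpolate all such data uniquely.

For a loose block, these monomials have degree at most $M$, so all data are attained in degree $M$.

For a tight block, exactly one of them has degree $M+1$, so there is at most one linear condition on the data. If $\deg R\le M$, the divided difference

$$[\tau_0(u),\dots,\tau_r(u)]\,R(\cdot,u)$$

is a polynomial in $u$ of degree at most $M-r$. By Lemma 4.2, the one condition has the form

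$$\text{test of the block}=\text{a fixed linear form in the values on }Z_j.\tag{6.3}$$

**Step 3: simultaneous interpolation.** We claim the following for large $M$. Prescribe values on $Z$ and Taylor polynomials of degree $\omega(c)$ at each $c\in X$. If they satisfy (6.3) for every tight block, then some $R\in\mathcal P_M$ attains them. If the values are zero and the Taylor polynomials have no terms of degree below $\omega(c)$, we can take $\deg R\le M/2$.

Let $\mathfrak a_j$ be the homogeneous ideal of forms that vanish on every $Y_{j'}$ with $j'\ne j$ and to order $\omega(c)+1$ at every $c\in X$. Its restriction to the projective closure of $Y_j$ has only the nodes as complex zeros. By the Nullstellensatz, the restriction contains $\mathfrak p^{r_0}$, where $\mathfrak p$ is the ideal of these one or two points and $r_0$ is independent of $M$.

Taking the nodes as coordinate points and inspecting monomials shows that $\mathfrak p^{r_0}$ contains all forms vanishing to order $r_0$ at them. Consequently, every polynomial on $Y_j$ vanishing to order $r_0$ at the nodes extends, without increase of degree, to a dehomogenized element of $\mathfrak a_j$.

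Now take a polynomial $F$ with the prescribed Taylor polynomials and with degree bounded independently of $M$. Step 2 gives a polynomial $R_j$ on $Y_j$ with the prescribed values and the Hermite data of $F$. In the second case of the claim, take $R_j=0$.

The difference $F|_{Y_j}-R_j$ belongs to the ideal $(\prod_s(\tau-\tau_s),u_1,u_2,u_3)$. Locally at each node, this ideal is generated by $f_0,\dots,f_3$. We may therefore add a sum $\sum A_if_i$ to $R_j$ so that the difference vanishes to order $r_0$ at the nodes. Only derivatives of the $A_i$ of order below $r_0$, at no more than two points, are prescribed. The added sum thus has degree at most $M/3+O(1)\le M/2$, and it vanishes on $Z_j$.

Finally, extend each $R_j-F|_{Y_j}$ to $\mathfrak a_j$, and add all the extensions to $F$. This proves the claim. Since the tight tests are independent, (C2) follows.

**Step 4: the polynomial $P$.** Let $\mathcal J$ be the space of polynomials of degree at most $M/2$ that vanish on $Z$ and to order $\omega(c)$ at each $c\in X$. Let $P$ be the sum of the squares of a basis of $\mathcal J$. By Step 3, $P\asymp|b-c|^{2\omega(c)}$ near $c$.

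Given $b\notin X$, choose $j$ so that $b$ lies in no $Y_{j'}$ with $j'\ne j$. Some member $A$ of a fixed finite generating set of $\mathfrak a_j$ has $A(b)\ne0$. Extend $f_0,\dots,f_3$ to $\mathbb R^d$ by an affine projection. For large $M$, the products of $A$ with these polynomials, and with the affine equations of $Y_j$, belong to $\mathcal J$.

If $b\notin Z$, one of these products is nonzero at $b$. If $b\in Z$, their gradients at $b$ span $\mathbb R^d$. This proves the assertions about $P$, and (C1).

**Step 5: conditions (C3) and (C4).** Every $R\in I$ has zero tight tests. Its Taylor polynomial below degree $\omega(c)$ is therefore constant at each $c_i$. At $c_i'$, it has the form $\beta+\beta't_1$, with $R(c_i)=\beta+\beta'$. By Step 3, all such data occur. This gives (C4).

Now let $R\in I'$ and $c\in X$. The polynomial $\tilde R=MR-(b-c)\cdot\nabla R$ has degree at most $M-1$ and vanishes on $Z$. Hence $\ell\tilde R\in I$ for every affine function $\ell$. Take $\ell(c)=0$, with $\ell$ nonconstant on the line of a first-order block of type (a) at $c$. The test of that block gives $R(c)=0$. As this holds at every point of $X$, the previous paragraph shows that $R$ vanishes to order $\omega(c)$ at $c$.

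Consider a loose block at $c$, and let $\omega(c)\le s<2\omega(c)$. Take the divided difference of $R(\cdot,u)$ at $s+1$ of the points $\tau_i(u)$, using each at most twice. It vanishes at the nonzero grid points because $R\in I'$. Its degree in $u$ is at most $M-s<g_1+g_2+g_3$. Lemma 4.2 gives $\partial_\tau^sR(c)=0$.

By the choice of directions in (c), $R$ vanishes to order $2\omega(c)$ at $c$. It also vanishes to order two on $Z$, so $R=O(P)$ on $B$. This is (C3). ∎

### 6.4 The construction with four trials

**Lemma 6.4.** *Let $M\ge4$ and $k\ge2$. Let $c_2,\dots,c_k$ and $c_i'$ $(i\in\mathcal K)$ be distinct points of $\mathbb R^{d_0}$. Fix positive even integers $\omega(c)$, with $\omega(c_i')=2^{i-1}$, and put*

$$Q_0(t)=\prod_c|t-c|^{\omega(c)}.$$

*There are $d>d_0$, polynomial coordinates $(t,y)$ on $\mathbb R^d$, and admissible data with distinguished points $(c,0)$, such that:*

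- *$P\asymp|y|^2$ and $Q=Q_0(t)$ on a neighborhood of $\{y=0\}$ in $B$;*
- *$P$ has finitely many other zeros, all with positive definite Hessian.*

*Proof.* **Step 1: a space of functions.** Choose polynomials $\hat\chi_c$ and $\hat\psi_i$ on $\mathbb R^{d_0}$ that agree with the functions in (C4) up to $O(|t-c'|^{\omega(c')})$ at every distinguished point $c'$. In $\psi_i$, the coordinates are centered at $c_i'$. We may arrange that $\sum\hat\chi_c=1$.

Let $\mathcal F$ be the span of these polynomials together with $Q_0$ and $t_1Q_0$. Then $1\in\mathcal F$ and $r=\dim\mathcal F\ge3$. Let $E$ be the largest degree in $\mathcal F$. Let $\pi:\mathbb R^{d_0}\to\mathbb R^r$ list a basis of $\mathcal F$ whose first element is $1$.

A finite set is *unisolvent* for a space of functions if restriction to the set is an isomorphism. Choose generic points $t^1,\dots,t^N$ that are unisolvent for polynomials of degree at most $ME$. By genericity, any $r$ of them are unisolvent for $\mathcal F$, and $Q_0(t^i)>0$.

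**Step 2: a set cut out by quadrics.** Say that a disjoint union of manifolds is *cut out by quadrics* if it is the common zero set of polynomials of degree at most two whose differentials define its tangent spaces.

Let $\eta(t)$ list all monomials of degrees $1,\dots,E$. Its image $X_0$ is a graph over $\mathbb R^{d_0}$ and contains the origin. It is cut out by the quadrics expressing each monomial of degree at least two as a product of lower ones.

For each $j$ with $r<j\le N$, add a factor $\mathbb R^r$ to the ambient space, with coordinates $z^{(j)}$. In this factor, place the points

$$e_{ji}=\pi(t^i),\qquad i\in\{1,\dots,r,j\},$$

with all other coordinates zero. Call this set $C_j$.

Any $r$ points of $C_j$ are linearly independent. In suitable linear coordinates $\zeta$, they therefore lie on the coordinate axes and the diagonal. Since $r\ge3$, these lines are cut out, away from the origin, by requiring all products $\zeta_s\zeta_{s'}$ with $s\ne s'$ to be equal. Adding the equations $z_s^{(j)}(z_1^{(j)}-1)=0$ for all $s$ cuts out $C_j\cup\{0\}$. Finally, the products of coordinates from different factors show that

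$$Y_0=X_0\cup\bigcup_jC_j$$

is cut out by quadrics.

Use two kinds of finite subsets $A\subset Y_0$:

- the pairs $\{\eta(t^i),e_{ji}\}$, for which we put $g_A=M$;
- the sets $C_j$, for which we put $g_A=M-1$.

In both cases, the affine hull of $A$ meets $Y_0$ exactly in $A$ and contains no nonzero tangent direction of $Y_0$ there. For pairs, this holds because $z_1^{(j)}$ takes only the values $0$ and $1$ on $Y_0$.

For each $A$, add new coordinates $u_A\in\mathbb R^{g_A}$, and write $x$ for the old coordinates. Define

$$Z=\bigcup_AA\times\big(\{0,1\}^{g_A}\setminus\{0\}\big),\qquad Y=Y_0\cup Z,$$

where all unmentioned coordinates are zero. The set $Y$ is cut out by the following quadrics:

- those of $Y_0$;
- $u_{A,s}(u_{A,s}-1)$;
- $u_{A,s}u_{A',s'}$ for $A\ne A'$;
- $u_{A,s}\ell(x)$, for $\ell$ in a basis of the affine functions vanishing on $A$.

Let $P$ be the sum of their squares. It has degree four, and $P\asymp\operatorname{dist}(\cdot,Y)^2$ on bounded sets.

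Let $B$ be a simplex whose interior contains $Z$, all the sets $A$, and the points $\eta(c)$. Choose polynomial coordinates $(t,y)$ with $X_0=\{y=0\}$. Put $Q=Q_0(t)$ on a thin neighborhood of $X_0$, put $Q=Q_0(t^i)$ near $e_{ji}$, and put $Q=0$ elsewhere. Then (C1) and the stated properties hold.

**Step 3: condition (C4).** For $R\in\mathcal P_M$, the alternating sum of $R(x,u_A)$ over $u_A\in\{0,1\}^{g_A}$ has degree at most $M-g_A$ in $x$. Thus every $R\in I$ is constant on each pair and agrees with an affine function on each $C_j$.

It follows that $f=R\circ\eta$ agrees with an element of $\mathcal F$ on each set $\{t^1,\dots,t^r,t^j\}$. This element is determined by the first $r$ points, so it does not depend on $j$. By unisolvence, $f\in\mathcal F$. Also, $R(e_{ji})=f(t^i)$.

Conversely, let $f\in\mathcal F$. Since $1\in\mathcal F$, there is an affine function $\ell(x)$ with $\ell\circ\eta=f$ and $\ell(e_{ji})=f(t^i)$. Let $\ell_A$ be the constant value of $\ell$ on $A$ if $A$ is a pair, and let $\ell_A=\ell$ otherwise. Then

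$$R=\ell(x)-\sum_A\ell_A(x)\Big(1-\prod_s(1-u_{A,s})\Big)$$

belongs to $I$ and satisfies $R\circ\eta=f$.

For $f=Q_0$, this gives $R=Q+O(\sqrt P)$. For general $R\in I$, we have $R=f(t)+O(\sqrt P)$ near $X_0$ and $R=O(\sqrt P)$ near $Z$. Since $\Phi$ is bounded below outside the balls about its zeros, the definition of $\mathcal F$ gives the rest of (C4).

**Step 4: condition (C3).** Let $R\in I'$, and let $\tilde R$ be a first partial derivative of $R$ or the polynomial $MR-b\cdot\nabla R$. For every affine $\ell$, the product $\ell\tilde R$ belongs to $I$, so it is constant on each pair. This forces $\tilde R$ to vanish at both points of each pair.

Therefore $R$ and $\nabla R$ vanish at all $e_{ji}$ and all $\eta(t^i)$. By unisolvence, they vanish on $X_0$, and hence on $Y$. Thus $R=O(P)$.

**Step 5: condition (C2).** Suppose that a signed measure on $Z$, with coefficients $\gamma_A(x,u)$, annihilates $\mathcal P_M$. We show that it is zero.

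Affine functions interpolate arbitrary values on a pair. Quadratics do so on $C_j$, since any $r$ of its points can be covered by two hyperplanes that miss the last one. Test the measure against $h(x)\prod_{s\in J}u_{A,s}$, where $J$ is a nonempty proper subset of $\{1,\dots,g_A\}$. We obtain

$$\sum_{u:\ u_s=1\ (s\in J)}\gamma_A(x,u)=0\qquad(x\in A).$$

Downward induction on $J$ gives $\gamma_A(x,u)=(-1)^{\sum u_s}\gamma_A(x)$ for a signed measure $\gamma_A$ on $A$. Taking the full index set for $J$ shows that $\gamma_A$ annihilates constants if $A$ is a pair, and affine functions if $A=C_j$. In either case, $\gamma_A$ is zero as soon as one of its coefficients is zero.

Testing against polynomials in $x$ alone shows that $\sum_A\gamma_A$ annihilates them. These polynomials interpolate arbitrary values at all the points $\eta(t^i)$ and $e_{ji}$: use unisolvence for the former, and $z_1^{(j)}$ times quadratics for the latter. Hence $\sum_A\gamma_A=0$ as a measure.

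For $j>r$, the point $\eta(t^j)$ lies only in the pair $\{\eta(t^j),e_{jj}\}$, so the measure on that pair is zero. The coefficient at $e_{jj}$ then gives $\gamma_{C_j}=0$. The coefficients at the other points $e_{ji}$ show that the measures on all remaining pairs are zero. ∎

### 6.5 Proof of the main theorem

Part 1 follows from Lemma 6.1. For the other parts, write $\sigma_A=\min_{0\le i\le k}\sigma_i$, where $\sigma_i$ is the affine piece of slope $\theta_i$. Note that $\sigma_0(\alpha)=\alpha$ and $\sigma_A\le\alpha_k$.

**Part 2.** For $i\ge1$, define rationals $\rho_i$ by

$$\sigma_i(\alpha)=\theta_i\alpha+(1-\theta_i)\rho_i.$$

Then $\rho_1=\alpha_1$, and $\rho_i>\alpha_1$ for $i\ge2$. Choose $d\ge9$ with $d>2^k\alpha_k$ such that all the numbers $\omega(c_i)=d/(2\rho_i)$ are integers at least two. Apply Lemma 6.3.

Near a zero where $P\asymp|b-c|^{2\omega}$, the set $\{P\le s\}$ has volume $\asymp\min(1,s)^\rho$, with $\rho=d/(2\omega)$. If the weight is limited to $\varepsilon^\theta$ there, with $\theta<1$, the contribution to $U(\varepsilon)$ is comparable to

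$$\int_0^{\varepsilon^\theta}a^{\alpha-1}\min(1,\varepsilon/a)^\rho\,da\asymp\begin{cases}\varepsilon^\alpha&(\alpha<\rho),\\\varepsilon^\alpha\log(1/\varepsilon)&(\alpha=\rho),\\\varepsilon^{\theta\alpha+(1-\theta)\rho}&(\alpha>\rho).\end{cases}\tag{6.4}$$

At $c_i$, we have $(\theta,\rho)=(\theta_i,\rho_i)$, so the exponent is $\min(\sigma_0,\sigma_i)$. For $i\ge2$, the logarithmic case is negligible because $\sigma_A(\rho_i)<\rho_i$.

At the points $c_i'$ and on $Z$, we have $\theta=0$ and $\rho>\alpha_k$. These contributions are $O(\varepsilon^\alpha)+o(\varepsilon^{\sigma_A(\alpha)})$. Away from the zeros of $P$, the contribution is $O(\varepsilon^\alpha)$.

Hence $U(\varepsilon)\asymp\varepsilon^{\sigma_A(\alpha)}$, with one additional factor $\log(1/\varepsilon)$ exactly when $\alpha=\alpha_1$. Lemmas 6.1 and 6.2 give (5.1) with $\lambda_0=\kappa/2$, and the stated multiplicity.

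**Part 3.** Multiply $A$ by $9/d$. The $\rho_i$ are multiplied by the same factor, so the same integers $\omega(c)$ meet all the requirements in dimension nine.

**Part 4.** For $i\ge2$, now define $\rho_i$ as the number for which $\sigma_i$ and $\sigma_1$ meet at $\alpha_1+\rho_i$. These positive rationals are unchanged when $A$ is translated. We have $\rho_2=\alpha_2-\alpha_1$, and $\rho_i>\rho_2$ for $i\ge3$.

Choose $d_0>2^k(\alpha_k-\alpha_1)$ such that all the numbers $\omega(c_i)=d_0/\rho_i$ are even integers. Apply Lemma 6.4, and translate $A$ so that $\alpha_1=(d-d_0)/2$.

Near a distinguished point $c$, put $\rho=d_0/\omega(c)$. Put $\theta=\theta_i$ if $c=c_i$, and $\theta=0$ if $c=c_i'$. The contribution to $U(\varepsilon)$ is comparable to

$$\int_0^{\varepsilon^\theta}a^{\alpha-1}\min(1,\varepsilon/a)^{\alpha_1}\min(1,\sqrt\varepsilon/a)^\rho\,da.$$

Splitting at $\varepsilon$ and $\sqrt\varepsilon$ shows that this is comparable to

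$$\varepsilon^{\sigma_0(\alpha)}+\varepsilon^{\sigma_1(\alpha)}+\varepsilon^{\alpha_1+\theta(\alpha-\alpha_1)+(1/2-\theta)\rho},$$

except that the middle term acquires a factor $\log(1/\varepsilon)$ when $\alpha=\alpha_1$ or $\alpha=\alpha_1+\rho$.

At $c_i$, the last exponent is $\sigma_i(\alpha)$. At $c_i'$, it exceeds $\alpha_k$. The rest of the neighborhood of $\{y=0\}$ contributes at most the first two terms, because $a\lesssim\sqrt\varepsilon$ there. The isolated zeros of $P$ are covered by (6.4) with $\rho=d/2>\alpha_k$, and the remaining region contributes $O(\varepsilon^\alpha)$.

The middle term is of leading order only for $\alpha_1\le\alpha\le\alpha_2$. Thus $U(\varepsilon)\asymp\varepsilon^{\sigma_A(\alpha)}$, with one additional logarithm exactly at $\alpha_1$ and $\alpha_2$. Lemmas 6.1 and 6.2 finish the proof. ∎

### 6.6 Proof of Theorem 5.2

Suppose that $P\in\mathcal P_M$ is nonnegative on $B$, that $\mu^*(P)=0$, and that $\operatorname{vol}\{b\in B:P\le s\}\lesssim s^\rho$. If $\Delta\le\varepsilon$, every component has $a_hP(b_h)\lesssim\varepsilon$. Some weight is at least $1/H$. Integrating over the other $H-1$ components by (6.4) gives

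$$\lambda_H(\alpha)\ge\frac{H-1}2\min(\alpha,\rho).\tag{6.5}$$

**Part 1.** Use affine coordinates $(t,y)$ in which the affine hull of the true components is $\{y=0\}$. The lower bound follows from (6.5) with $P=|y|^2$, and it is trivial if $e=0$.

For the upper bound, let $B_0=B\cap\{y=0\}$. Suppose a polynomial of degree at most three is nonnegative on $B_0$ and has mean zero under $\mu^*$. Any two of its zeros in the relative interior of $B_0$ are double zeros on the line joining them, so it vanishes on that line. It therefore vanishes on the convex hull of the true components, and hence on $\{y=0\}$.

By separation, $\mu^*$ is interior to the cone generated by the point evaluations on $B_0$, in the dual of the polynomials of degree at most $M$ in $t$. Choose a set $Z\subset B_0\cap\operatorname{int}B$ that is unisolvent for these polynomials, with Lagrange basis $L_z(t)$. For a small $\beta>0$, we can write

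$$\mu^*=\beta\sum_{z\in Z}\delta_z+\mu'\quad\text{on }\mathcal P_M,$$

where $\mu'$ is positive and finitely supported. Let $H_0=|Z|+|\operatorname{supp}\mu'|$.

Choose $H-H_0$ components $(a_h,t_h,y_h)$ with sufficiently small weights and $a_h|y_h|^2\le\varepsilon$. Each has available mass $\gtrsim\varepsilon^{\min(\alpha,e/2)}$. Replace the atom at $z$ by one of weight $a_z$ at $(z,y_z)$, where

$$a_z=\beta-\sum_ha_hL_z(t_h),\qquad a_zy_z=-\sum_ha_hL_z(t_h)y_h.$$

The total mass is preserved, and $|y_z|^2\lesssim\varepsilon$. For $R\in\mathcal P_M$,

$$R(t,y)=\sum_zL_z(t)\big(R(z,0)+y\cdot\partial_yR(z,0)\big)+O(|y|^2).$$

Hence the resulting mixture has $\Delta\lesssim\varepsilon$. This persists when the parameters of the $H_0$ other components are changed by $O(\varepsilon)$. Therefore

$$V(C\varepsilon)\gtrsim\varepsilon^{H_0L+(H-H_0)\min(\alpha,e/2)},$$

which gives the upper bound on $\lambda_H$.

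**Part 2.** An identifiable $\mu^*$ lies on the boundary of the cone generated by the point evaluations on $B$. Otherwise we could subtract a small mass at a new point and obtain another representing measure. A supporting hyperplane gives a nonzero $P\in\mathcal P_M$ with $P\ge0$ on $B$ and $\mu^*(P)=0$.

In suitable linear coordinates, $P$ is a constant multiple of a monic polynomial in the first variable, of degree between $1$ and $M$. For small $s$, the inequality $|P|\le s$ puts that variable within $O(s^{1/M})$ of a root. So (6.5) applies with $\rho=1/M$.

In both parts, the conclusions about realized sets follow by dividing (5.1) by $H$ and letting $H\to\infty$. ∎

## 7 Phase Transitions of the Posterior Distribution

In the intermediate phases, the redundant components do not merge with true components, and their weights are much larger than $n^{-1/2}$.

**Corollary 7.1.** *Take the true distribution constructed for Theorem 5.1(2). Let $H>H^*$, $1\le i<k$ and $\alpha_i<\alpha<\alpha_{i+1}$. Fix a neighborhood of $c_i$ and a sequence $\gamma_n\to\infty$. The posterior probability that $H-H^*$ components lie in this neighborhood, with weights between*

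$$\gamma_n^{-1}\,n^{-1/2^{i+1}}\quad\text{and}\quad\gamma_n\,n^{-1/2^{i+1}},$$

*tends to one in probability. The point $c_i$ is not a true component.*

*Proof.* Put $\varepsilon=n^{-1/2}$. By (6.1), the posterior density with respect to the prior is at most

$$e^{C(1+\Xi_n)}e^{-n\Delta^2/4}/V(\varepsilon).$$

The sequence $\Xi_n$ is tight. In view of Lemma 6.1, it suffices to show, for each fixed $C'$, that the exceptional part of $\{\Delta\le C'\varepsilon\}$ has prior mass $o(V(\varepsilon))$.

In this phase, $\sigma_i(\alpha)$ is strictly smaller than every other piece, and $\alpha>\rho_i$. Fix $C''$. By (6.4), the part of $\Omega(C''\varepsilon)$ outside the given neighborhood has mass $o(U(\varepsilon))$. Near $c_i$, weights above $\gamma_n\varepsilon^{\theta_i}$ are excluded for large $n$. Weights below $\varepsilon^{\theta_i}/\gamma_n$ carry a fraction $O(\gamma_n^{\rho_i-\alpha})+o(1)$ of the mass.

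The bound on the anchors in Step 2 of Lemma 6.2 is uniform in the redundant components. So the exceptional set has prior mass $o(\varepsilon^\kappa U(\varepsilon)^{H-H^*})=o(V(\varepsilon))$. ∎

As $\alpha$ passes from one intermediate phase to the next, all redundant components jump to a different location. The multiplicity at these transitions is one, so they produce no $\log\log n$ term, unlike the transition in Theorem 4.1.

## 8 Conclusions

The nonempty sets of critical points of multinomial mixtures are exactly the nonempty finite sets of positive rationals. Each occurs for an identifiable true distribution and a single redundant component. Four is the least number of trials for which the cost per redundant component can have more than one critical point. An extension of the two-phase formula of [12] must therefore restrict the true distribution or the number of trials.

Ten categories suffice for arbitrarily many critical points. We do not know whether three suffice.

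## References

[1] N. Alon and Z. Füredi, Covering the cube by affine hyperplanes, *European J. Combin.* 14 (1993), 79–83.

[2] G. Blekherman, Nonnegative polynomials and sums of squares, *J. Amer. Math. Soc.* 25 (2012), 617–635.

[3] G. Blekherman and L. Fialkow, The core variety and representing measures in the truncated moment problem, arXiv:1804.04276.

[4] P. J. di Dio and K. Schmüdgen, The multidimensional truncated moment problem: the moment cone, arXiv:1809.00584. See also [10].

[5] M. Drton and M. Plummer, A Bayesian information criterion for singular models, *J. R. Stat. Soc. B* 79 (2017), 323–380.

[6] D. Eisenbud, M. Green and J. Harris, Cayley–Bacharach theorems and conjectures, *Bull. Amer. Math. Soc.* 33 (1996), 295–324.

[7] Y. Kurumadani, Real log canonical thresholds at non-singular points, arXiv:2408.13030.

[8] J. Rousseau and K. Mengersen, Asymptotic behaviour of the posterior distribution in overfitted mixture models, *J. R. Stat. Soc. B* 73 (2011), 689–710.

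[9] K. Sato and S. Watanabe, Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity, arXiv:1912.13289.

[10] K. Schmüdgen, Ten lectures on the moment problem, arXiv:2008.12698.

[11] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[12] T. Watanabe and S. Watanabe, Asymptotic behavior of Bayesian generalization error in multinomial mixtures, arXiv:2203.06884.

[13] K. Yamazaki, Asymptotic accuracy of Bayes estimation for latent variables with redundancy, arXiv:1205.3234.

[14] K. Yamazaki and D. Kaji, Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures, *Neural Networks* 44 (2013), 36–43.
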